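# DISTRIBUTION-FREE BOUNDS ON THE FLUCTUATIONS OF KERNEL ESTIMATES OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The pointwise consistency of the Nadaraya–Watson estimate and of its recursive version is strengthened to an inequality which is uniform over all distributions with $E|Y|^q\le1$, for a fixed $q>1$. With any prescribed probability less than one, the sequence of estimates at a random point makes at most $C\varepsilon^{-2}$ fluctuations greater than $\varepsilon$. This is proved for a class of Hölder continuous kernels with bounded support, which contains the Epanechnikov kernel, and for decreasing bandwidths under a power growth condition on $nh^d(n)$. The order $\varepsilon^{-2}$ is exact. The growth condition is necessary when $nh^d(n)$ is nondecreasing.

*Key words and phrases:* Kernel Estimate; Recursive Estimate; Regression Function; Consistency; Jump Inequality

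## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are independent and identically distributed in $\mathbb R^d\times\mathbb R$. The distribution $\mu$ of $X$ is arbitrary. The regression $R(x)=E\{Y\mid X=x\}$ is estimated by

$$\hat S_n(x)=\frac{\sum_{i=1}^nY_iK\left(\frac{x-X_i}{h(n)}\right)}{\sum_{i=1}^nK\left(\frac{x-X_i}{h(n)}\right)},\tag{1}$$

or recursively by

$$\tilde S_n(x)=\frac{\sum_{i=1}^nh^{-d}(i)Y_iK\left(\frac{x-X_i}{h(i)}\right)}{\sum_{i=1}^nh^{-d}(i)K\left(\frac{x-X_i}{h(i)}\right)},\tag{2}$$

where $0/0=0$.

Estimate (1) is due to Nadaraya (1964) and Watson (1964), and (2) to Ahmad and Lin (1976). Greblicki and Krzyżak (1980) proved that both converge in probability at suitable continuity points, when $X$ has a density and $EY^2<\infty$. Convergence of (1) at $\mu$-almost all points, for every $\mu$, was obtained by Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). For almost sure convergence with unbounded $Y$ see Kozek, Leslie and Schuster (1998). For recursive estimates see Krzyżak and Pawlak (1984) and Walk (2001).

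These distribution-free theorems give no bound that is uniform in the distribution. No uniform rate exists, even for bounded $Y$ (Györfi et al. (2002), Theorem 3.1). We show that the convergence is nevertheless uniform in another sense.

For a sequence $a=(a_n)$, let $N_\varepsilon(a)$ be the supremum of those $N$ for which there are $m_1<n_1\le m_2<n_2\le\cdots\le m_N<n_N$ with $|a_{n_j}-a_{m_j}|>\varepsilon$ for all $j$. The sequence converges if and only if $N_\varepsilon(a)<\infty$ for every $\varepsilon>0$. Let $S(x)$ stand for either of the sequences (1) and (2). Under the conditions listed below, our main result (Theorem 2) is that, for $1<q\le2$,

$$P\left\{N_\varepsilon(S(X))>t\,\frac{(E|Y|^q)^{2/q}}{\varepsilon^2}\right\}\le Ct^{-\tau}\qquad\text{for all }\varepsilon,t>0,\tag{3}$$

with constants $C,\tau>0$ which do not depend on the distribution of $(X,Y)$.

Bounds of this kind are known for martingales (Lépingle (1976), Pisier and Xu (1988)). They are also known for ergodic averages and for averages with respect to Lebesgue measure (Bourgain (1989), Jones et al. (1998), Jones, Seeger and Wright (2008)). From the last two papers we take the idea of comparing averages with a dyadic martingale. The main new step is to make this comparison for an arbitrary measure, with no doubling or growth assumption. We know of no earlier inequality like (3) for kernel regression.

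The kernel is assumed to satisfy

$$0\le K\le1,\qquad K(0)>0,\qquad K(u)=0\ \text{ for }\|u\|\ge1,\tag{4}$$

$$K\text{ is Hölder continuous of order }\beta\in(0,1],\qquad K(tu)\text{ is nonincreasing in }t>0.\tag{5}$$

For estimate (1) only, we also require that

$$t\mapsto\frac{K(tu)}{K(tu)+K(tv)},\quad t>0,\quad\text{has total variation bounded uniformly in }u,v.\tag{6}$$

Up to a change of scale, (4)–(6) hold for $(1-\|u\|^i)_+^j$ and $\prod_k(1-|u_k|^i)_+^j$, where $i,j$ are positive integers. Indeed, the function in (6) then consists of a bounded number of rational pieces of bounded degree. These examples include the product Epanechnikov kernel recommended by Greblicki and Krzyżak (1980). The window kernel and kernels changing sign are not covered. For the Gaussian kernel (3) is false, see Section 5.

The bandwidths are assumed to satisfy

$$h(n)\text{ is nonincreasing},\qquad h(n)\to0,\tag{7}$$

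$$nh^d(n)\ge c_1(n/m)^\gamma\,mh^d(m)\qquad\text{for all }n\ge m,\tag{8}$$

with some $c_1,\gamma>0$. Both conditions hold for $h(n)=kn^{-\alpha}$, $0<\alpha<1/d$.

## 2. Preliminaries

Throughout, $B(x,s)$ is a closed Euclidean ball, and $x$ belongs to the support of $\mu$. The letters $C,c$ denote positive constants depending at most on $d,K,q,c_1,\gamma$. We fix $c_0>0$ and $r\in(0,1)$ such that $K\ge c_0$ on $B(0,r)$.

For a real function $a$ on an ordered set and $s\ge1$, put

$$v_s(a)=\sup_{n_0<n_1<\cdots<n_J}\Big(\sum_j|a_{n_j}-a_{n_{j-1}}|^s\Big)^{1/s}.$$

Following Pisier and Xu (1988), we split a sequence into a small part and a part of bounded variation. For $\varepsilon\ge0$ let

$$V_\varepsilon(a)=\inf\{v_1(b):\ \sup_n|a_n-b_n|\le\varepsilon\}.$$

This functional is lower semicontinuous under coordinatewise convergence, hence measurable. It is unchanged by adding a constant to $a$, and is not increased by a nondecreasing change of index. Moreover, $V_{\varepsilon+\delta}(a+a')\le V_\varepsilon(a)+V_\delta(a')$.

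**Lemma 1.** *(a) For $\varepsilon>0$, $\ \varepsilon N_{3\varepsilon}(a)\le V_\varepsilon(a)\le v_2^2(a)/\varepsilon$.*

*(b) $v_2^2(a)\le2v_1(a)\sup|a|$. If the indices are divided into consecutive intervals $I_m$, then*

$$v_2^2(a)\le\sum_m\Big[v_2^2(a|_{I_m})+4\sup_{I_m}a^2\Big].$$

*(c) If $w_i>0$ and $\bar a_n=\sum_{i\le n}w_ia_i/\sum_{i\le n}w_i$, then $V_\varepsilon(\bar a)\le V_\varepsilon(a)$.*

**Proof.** (a) If $|a-b|\le\varepsilon$, an increment of $a$ greater than $3\varepsilon$ in modulus forces one of $b$ greater than $\varepsilon$. This gives the first inequality. For the second, start from the first index $n_0$, and let $n_{j+1}$ be the first $n>n_j$ with $|a_n-a_{n_j}|>\varepsilon$. Taking $b_n=a_{n_j}$ for $n_j\le n<n_{j+1}$, we get

$$V_\varepsilon(a)\le\varepsilon^{-1}\sum_{j:\,n_{j+1}<\infty}(a_{n_{j+1}}-a_{n_j})^2.\tag{9}$$

(b) The first claim is clear. For the second, bound the square of an increment joining two different intervals by twice the sum of the squares of its end values. At most one such increment enters a given interval, and at most one leaves it.

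(c) Averaging does not increase the supremum norm. It turns a unit step into a monotone sequence in $[0,1]$, so by linearity it does not increase $v_1$ either. ∎

The next covering estimate is standard, cf. Devroye and Wagner (1980).

**Lemma 2.** *If $\mu$ is a finite measure, $B$ is a ball of radius $s$, $0<s'\le s$ and $w>0$, then*

$$\int_B\frac{\mu(dx)}{\mu(B(x,s'))}\le C(s/s')^d,\qquad\mu\{x\in B:\mu(B(x,s'))\le w\}\le C(s/s')^dw.$$

**Proof.** Divide $B$ into at most $C(s/s')^d$ Borel sets of diameter at most $s'$. The set containing $x$ lies in $B(x,s')$. ∎

**Lemma 3.** (variation of averages). *Let $0\le w_0\le\cdots\le w_J\le1$ be Borel functions, and let $f\in L^2(\mu)$. Put $D_j=\int w_j\,d\mu$, $F_j=\int w_jf^2d\mu$ and $a_j=D_j^{-1}\int w_jf\,d\mu$, where $D_0>0$. Then*

$$\max_j|a_j|\le(F_J/D_0)^{1/2},\qquad v_1(a)\le3(F_J/D_0)^{1/2}.$$

**Proof.** The Schwarz inequality gives $|a_j|\le(F_J/D_j)^{1/2}$. Next,

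$$a_j-a_{j-1}=D_j^{-1}\int(w_j-w_{j-1})f\,d\mu-a_{j-1}(1-D_{j-1}/D_j).$$

In modulus, the first term is at most $(F_j-F_{j-1})^{1/2}(D_{j-1}^{-1}-D_j^{-1})^{1/2}$. Since $1-z^2\le2(1-z)$, the second is at most $2F_J^{1/2}(D_{j-1}^{-1/2}-D_j^{-1/2})$. Sum over $j$, applying the Schwarz inequality to the first terms. ∎

**Lemma 4.** *Let $(Z_i,k_i)$ be finitely many independent pairs, where $Z_i$ is a random variable with $E|Z_i|^q<\infty$, $1<q\le2$, and $k_i(n)$ is a finite nondecreasing random sequence in $[0,1]$. Then*

$$E\max_n\Big|\sum_i\big(Z_ik_i(n)-EZ_ik_i(n)\big)\Big|\le4\Big(\sum_iE|Z_i|^q\Big)^{1/q}.$$

**Proof.** Let $\sigma_i$ be symmetric signs and let $\xi_i$ be uniform on $[0,1]$, all independent of each other and of the pairs. By symmetrization and Jensen's inequality, the left side is at most

$$2E\max_n\Big|\sum_i\sigma_iZ_i1\{\xi_i\le k_i(n)\}\Big|.$$

Condition on everything except the signs. The sets $\{i:\xi_i\le k_i(n)\}$ increase with $n$, so the sums above are partial sums taken in one fixed order. By Doob's inequality, the conditional expectation of the maximum is at most $2(\sum Z_i^2)^{1/2}\le2(\sum|Z_i|^q)^{1/q}$. Jensen's inequality ends the proof. ∎

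## 3. The fluctuations of kernel averages

In this section $\mu$ is any finite Borel measure, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $K$ satisfies (4) and (5). Define

$$A_hf(x)=\frac{\int K\left(\frac{x-y}h\right)f(y)\,\mu(dy)}{\int K\left(\frac{x-y}h\right)\mu(dy)}.$$

For $k\ge0$, let $\mathcal D_k$ be the partition into half-open dyadic cubes of side $2^{-k}$. For a cube $Q$, let $3Q$ be the concentric half-open cube with three times its side. We shift the partitions at random, a device used for nondoubling measures by Nazarov, Treil and Volberg (2003). Let $\omega$ be uniform on $[0,1)^d$, and let $E_kf(x)$ be the $\mu$-average of $f$ over the cube of $\mathcal D_k+\omega$ containing $x$. For fixed $\omega$, the sequence $E_kf$ is a martingale converging to $f$ almost everywhere.

With $J_k=(2^{-k-1},2^{-k}]$ and $Q\in\mathcal D_k$, put

$$G_kf=\sup_{h\in J_k}|A_hf-E_kf|^2+v_2^2\big((A_hf)_{h\in J_k}\big),\qquad p_Q(f)=\Big(E_\omega\int_QG_kf\,d\mu\Big)^{1/2}.$$

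Then $p_Q$ is a seminorm, and $p_Q(1)=0$.

**Lemma 5.** (one scale). *Let $Q\in\mathcal D_k$. Then $p_Q(f)\le C\|f1_{3Q}\|_2$ for $f\in L^2(\mu)$. Suppose in addition that $f$ has integral zero over every cell of a partition of $\mathbb R^d$ into congruent cubes of diameter $\delta2^{-k}$, where $\delta\le3\sqrt d$. Then*

$$p_Q(f)\le C\delta^{\beta/4}\|f1_{3Q}\|_2.$$

**Proof.** Let $F=\int_{3Q}f^2d\mu$ and $D(x)=c_0\mu(B(x,r2^{-k-1}))$. By Lemma 2, $\int_QD^{-1}d\mu\le C$. For $x\in Q$ and $h\in J_k$, the function $w(y)=K((x-y)/h)$ vanishes outside $3Q$, increases with $h$, and has integral at least $D(x)$. By Lemma 3,

$$\sup_{h\in J_k}|A_hf(x)|+v_1\big((A_hf(x))_{h\in J_k}\big)\le4(F/D(x))^{1/2}.\tag{10}$$

The shifted cubes which meet $Q$ lie in $3Q$, so $\int_Q(E_kf)^2d\mu\le F$. This proves the first assertion.

For the second, let $\underline w(y)$ be the infimum of $w$ over the cell containing $y$. Then $\int\underline wf\,d\mu=0$ and $0\le w-\underline w\le\min(w,C\delta^\beta)$. Hence

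$$\Big(\int wf\,d\mu\Big)^2\le\int(w-\underline w)\,d\mu\int(w-\underline w)f^2d\mu\le C\delta^\beta F\int w\,d\mu.$$

It follows that $|A_hf(x)|^2\le C\delta^\beta F/D(x)$. By (10) and Lemma 1(b),

$$v_2^2\big((A_hf(x))_{h\in J_k}\big)\le C\delta^{\beta/2}F/D(x).$$

Finally, let $H$ be the union of those cells which are not contained in a single cube of $\mathcal D_k+\omega$. Then $E_kf=E_k(f1_H)$, and a given cell is part of $H$ with probability at most $d\delta$. Therefore

$$E_\omega\int_Q(E_kf)^2d\mu\le E_\omega\int_{3Q\cap H}f^2d\mu\le d\delta F.$$

Together these bounds give $p_Q^2(f)\le C\delta^{\beta/2}F$. ∎

The scales are now summed by an almost orthogonality argument in the manner of Cotlar (1955).

**Lemma 6.** (all scales). *For $f\in L^2(\mu)$,*

$$E_\omega\int\sum_{k\ge0}G_kf\,d\mu\le C\|f\|_2^2.$$

**Proof.** By the Hahn–Banach and Riesz theorems, for each $Q$ there is $\psi_Q\in L^2(\mu)$ such that

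$$\langle f,\psi_Q\rangle=p_Q(f),\qquad|\langle g,\psi_Q\rangle|\le p_Q(g)\quad\text{for all }g\in L^2(\mu).$$

By Lemma 5, $\psi_Q$ vanishes outside $3Q$ and $\|\psi_Q\|_2\le C$. Since $p_Q(1)=0$, its integral is zero. Put

$$u_k=\sum_{Q\in\mathcal D_k}p_Q(f)\psi_Q,\qquad s_k^2=\sum_{Q\in\mathcal D_k}p_Q^2(f)=\langle f,u_k\rangle.$$

Both series converge, because the cubes $3Q$, $Q\in\mathcal D_k$, have bounded overlap.

Let $l\ge k$. Divide $\mathcal D_l$ into $3^d$ classes, in each of which the tripled cubes form a partition of $\mathbb R^d$. Accordingly, $u_l$ is a sum of $3^d$ functions $g$. Each of them has $\|g\|_2\le Cs_l$ and satisfies the second hypothesis of Lemma 5 with $\delta=3\sqrt d\,2^{k-l}$. Thus

$$|\langle u_k,g\rangle|\le\sum_{Q\in\mathcal D_k}p_Q(f)p_Q(g)\le C2^{-\beta(l-k)/4}s_ks_l.$$

Consequently, for every $n$,

$$\Big\|\sum_{k\le n}u_k\Big\|_2^2\le C\sum_{k,l\le n}2^{-\beta|l-k|/4}s_ks_l\le C\sum_{k\le n}s_k^2.$$

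On the other hand, $\sum_{k\le n}s_k^2\le\|f\|_2\|\sum_{k\le n}u_k\|_2$. Hence $\sum_{k\le n}s_k^2\le C\|f\|_2^2$, and we let $n\to\infty$. ∎

**Theorem 1.** (fluctuations of $A_hf$). *Let (4), (5) and (7) hold, let $\mu$ be a finite measure, and put $a_n(x)=A_{h(n)}f(x)$. If $f\in L^2(\mu)$, then $a_n\to f$ almost everywhere and, for all $\varepsilon>0$,*

$$\int\Big[\sup_na_n^2+\varepsilon V_\varepsilon(a)\Big]d\mu\le C\int f^2d\mu.$$

*The constant depends only on $d$ and $K$.*

**Proof.** After a dilation of $\mu$ we may suppose that $h(1)\le1$. Put $G=\sum_kG_kf$ and, using Lemma 6, fix $\omega$ with $\int G\,d\mu\le C\|f\|_2^2$. Define $k(n)$ by $h(n)\in J_{k(n)}$, and let $e_n=a_n-E_{k(n)}f$. Wherever $G<\infty$ we have $e_n\to0$. By Lemma 1, $\sup_ne_n^2+\varepsilon V_{\varepsilon/2}(e)\le CG$.

It remains to treat the martingale $E_kf$. Doob's inequality bounds its supremum. For this martingale the indices in (9) are stopping times, so the increments in (9) are orthogonal. Hence $\int V_{\varepsilon/2}((E_kf)_k)\,d\mu\le2\|f\|_2^2/\varepsilon$. The subadditivity of $V$ completes the proof. ∎

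Since the constant does not depend on $\mu$, integrable functions can be handled by a change of measure.

**Corollary 1.** *If, in Theorem 1, only $f\in L^1(\mu)$ is assumed, then still $a_n\to f$ almost everywhere, and for all $\varepsilon,\lambda>0$,*

$$\mu\{\varepsilon V_\varepsilon(a)>\lambda^2\}\le\frac C\lambda\int|f|\,d\mu.$$

**Proof.** By subadditivity we may take $f\ge0$. Let $d\nu=(\lambda+f)\,d\mu$ and $\varphi=f/(\lambda+f)$. Then $\mu\le\nu/\lambda$ and $\int\varphi^2d\nu\le\int f\,d\mu$. The kernel averages of $\varphi$ with respect to $\nu$ are $\alpha_n=a_n/(\lambda+a_n)$.

Apply Theorem 1 to $\nu$ and $\varphi$. It gives $\alpha_n\to\varphi$, and so $a_n\to f$, almost everywhere. It also gives

$$\mu\{\sup_na_n>\lambda\}\le\lambda^{-1}\nu\{\sup_n\alpha_n>1/2\}\le C\lambda^{-1}\int f\,d\mu.$$

The map $\alpha\mapsto\lambda\alpha/(1-\alpha)$ has Lipschitz constant $4\lambda$ on $[0,1/2]$. Hence, on the set where $\sup_na_n\le\lambda$, we have $V_\varepsilon(a)\le4\lambda V_{\varepsilon/(4\lambda)}(\alpha)$. By Theorem 1, the $\mu$-integral of $\varepsilon V_\varepsilon(a)$ over this set is at most $C\lambda\int f\,d\mu$. Now use Markov's inequality. ∎

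## 4. Upper bounds for the fluctuations of $\hat S_n(x)$ and $\tilde S_n(x)$

From now on $\mu$ is again the distribution of $X$. The time at which observations begin to fall near $x$ cannot be bounded uniformly in $\mu$. We therefore measure time by the expected number of such observations. Put $\rho_m=h(2^m)$ and

$$T_m=2^m\mu(B(x,\rho_m)),\qquad t_m=2^m\mu(B(x,r\rho_{m+1})),\qquad U_m=\sum_{j=0}^mT_j.$$

Clearly $t_m\le T_m$. By (8),

$$(\rho_j/\rho_m)^d\le C2^{(1-\gamma)(m-j)},\qquad j\le m.\tag{11}$$

Fix $q\in(1,2]$ and let $\eta=(q-1)/(30q)$.

**Lemma 7.** (local sample size). *Under (7) and (8), $t_m\to\infty$ for $\mu$-almost all $x$. Moreover, for $\lambda\ge1$ and all $x$ outside a set of measure at most $C/\lambda$,*

$$t_m\ge U_m^{1-\eta}/\lambda\qquad\text{whenever }U_m\ge1.\tag{12}$$

**Proof.** For a fixed ball $B$, Lemma 2 and (11) give $\mu\{x\in B:t_m\le m\}=O(m2^{-\gamma m})$. The first assertion follows from the Borel–Cantelli lemma.

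We next show that, for every integer $l\ge0$ and all $u,w>0$,

$$\mu\{x:\ T_j\ge u\text{ and }t_{j+l}\le w\text{ for some }j\}\le C2^{-\gamma l}w/u.\tag{13}$$

Let $F$ be a bounded Borel subset of this set, and let $j(x)$ be the least suitable $j$. We choose balls in stages $j=0,1,\ldots$. At stage $j$, as long as some $x\in F$ with $j(x)=j$ is uncovered, choose the ball $B(x,\rho_j)$. Each stage is finite, since $F$ is bounded.

The radii do not increase, so no chosen ball contains the centre of another. Seen from a common point of two chosen balls, their centres thus subtend an angle greater than $\pi/3$. Hence no point lies in more than $C$ chosen balls.

Every $x\in F$ lies in a ball $B$ chosen at a stage $j\le j(x)$, and then $t_m(x)\le w$ for some $m\ge j+l$. By Lemma 2 and (11), the points of $B$ with this property have measure at most

$$\sum_{m\ge j+l}C(\rho_j/\rho_{m+1})^d2^{-m}w\le C2^{-j-\gamma l}w\le C2^{-\gamma l}\frac wu\,\mu(B).$$

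Summing over the chosen balls proves (13).

Suppose that (12) fails for some $m$, and let $2^s\le U_m<2^{s+1}$ with an integer $s\ge0$. For some $l\in\{0,\ldots,m\}$ we have

$$T_{m-l}\ge(1-2^{-\gamma/2})2^{s-\gamma l/2},\qquad t_m\le2^{(s+1)(1-\eta)}/\lambda.$$

For given $s$ and $l$, (13) bounds the measure of such points by $C2^{-\gamma l/2-\eta s}/\lambda$. Sum over $s$ and $l$. ∎

**Theorem 2.** (fluctuations and consistency of $\hat S_n(x)$ and $\tilde S_n(x)$). *Let (4), (5), (7) and (8) hold. Let $S_n=\tilde S_n$, or let $S_n=\hat S_n$ and assume also (6). For $1<q\le2$ there are $\tau=\tau(q)>0$ and $C=C(d,K,q,c_1,\gamma)$ such that (3) holds for every distribution of $(X,Y)$ with $E|Y|^q<\infty$. Moreover, for each such distribution, $S_n(x)\to R(x)$ almost surely at $\mu$-almost every $x$.*

**Proof.** We may suppose that $E|Y|^q=1$. Put $\chi_i=1\{\|X_i-x\|\le h(i)\}$. Let $k_i(n)=0$ for $n<i$, and for $n\ge i$ let

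$$k_i(n)=K\Big(\frac{x-X_i}{h(n)}\Big)\qquad\text{or}\qquad k_i(n)=\frac{h^d(n)}{h^d(i)}K\Big(\frac{x-X_i}{h(i)}\Big)$$

for (1) and (2), respectively. In both cases $0\le k_i(n)\le\chi_i$, and $k_i(n)$ is nonincreasing for $n\ge i$. Thus $k_i$ is a difference of two nondecreasing sequences with values in $[0,\chi_i]$. Write

$$L_n=\sum_iY_ik_i(n),\qquad M_n=\sum_ik_i(n),\qquad b_n=\frac{EL_n}{EM_n},\qquad e_n=S_n-b_n,$$

where $S_n=L_n/M_n$ and the expectations are taken with $x$ fixed.

*The choice of $x$.* For (1), $b_n=A_{h(n)}R(x)$. For (2), $b_n$ is a running weighted mean of this sequence, as in Lemma 1(c). Fix $\varepsilon>0$, and let $\lambda$ exceed a sufficiently large constant. Outside a set of measure at most $C/\lambda$, the point $x$ satisfies $t_m\to\infty$, (12) and

$$V_\varepsilon(b)\le\lambda^2/\varepsilon,\tag{14}$$

$$E\chi_i(1+|Y_i|)^q\le\lambda E\chi_i\quad\text{for all }i.\tag{15}$$

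Here (14) follows from Corollary 1 and Lemma 1(c). Inequality (15) follows from the Besicovitch maximal inequality (Mattila (1995), Theorem 2.19). It states that, for $f\ge0$, the centres of those balls over which the $\mu$-average of $f$ exceeds $\lambda$ form a set of measure at most $C(d)\lambda^{-1}\int f\,d\mu$.

Fix such an $x$. Put $\theta_m=U_m^\eta$, let $m_0$ be the first $m$ with $\theta_m\ge\lambda^2$, and let $n_0=2^{m_0}$.

*The indices $n\le n_0$.* Let $\Sigma=\sum_{i\le n_0}\chi_i(1+|Y_i|)$. With $U_{-1}=0$ we have $\sum_{i\le n_0}E\chi_i\le U_{m_0-1}+1\le2\lambda^{2/\eta}$. By (15) and Markov's inequality, $\Sigma\le\lambda^{2+2/\eta}$ with probability at least $1-2/\lambda$.

Consider the weights $W_{ni}=k_i(n)/M_n$ as sequences in $n\le n_0$. They vanish if $\chi_i=0$. For (2), each rises once and then decreases, so its variation is at most $2$.

For (1), the set of $n$ with $k_i(n)>0$ is an interval. On it, $W_{ni}=1/(1+\sum_{j\ne i}z_j)$ with $z_j=k_j(n)/k_i(n)$. A change in one $z_j$ alters this expression by no more than it alters

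$$\frac1{1+z_j}=\frac{k_i(n)}{k_i(n)+k_j(n)}.$$

By (6), the last sequence has variation at most $C\chi_j$ on the interval. Hence the variation of $W_{ni}$ is at most $2+C\sum_{j\le n_0}\chi_j$.

Since $S_n=\sum_iY_iW_{ni}$, for both estimates we obtain, with probability at least $1-2/\lambda$,

$$v_1\big((S_n)_{n\le n_0}\big)\le C\Sigma^2\le C\lambda^\kappa,\qquad\kappa=4+4/\eta.\tag{16}$$

*The indices $n\ge n_0$.* By (12), $U_m-U_{m-1}\ge U_m^{1-\eta}/\lambda$ for $m\ge m_0$. Therefore

$$\sum_{m\ge m_0}\theta_m^{-2}\le\lambda\sum_{m\ge m_0}\frac{U_m-U_{m-1}}{U_m^{1+\eta}}\le\frac{\lambda(1+1/\eta)}{\theta_{m_0}}\le\frac C\lambda.\tag{17}$$

For $m\ge m_0$ let $I_m=\{n:2^m\le n<2^{m+1}\}$, and put

$$\Sigma_m=\sum_{i<2^{m+1}}\chi_i(1+|Y_i|),\qquad\Delta_m=\max_{n\in I_m}\big(|L_n-EL_n|+|M_n-EM_n|\big).$$

We have $\sum_{i<2^{m+1}}E\chi_i\le U_m$ and $U_m^{1/q}=\theta_m^{-30}U_m$. So (15), and Lemma 4 with $Z_i=\chi_iY_i$ and with $Z_i=\chi_i$, give

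$$E\Sigma_m\le\theta_mU_m,\qquad E\Delta_m\le16(\lambda U_m)^{1/q}\le16\theta_m^{-29}U_m.$$

By Markov's inequality and (17), with probability at least $1-C/\lambda$,

$$\Sigma_m\le\theta_m^3U_m\quad\text{and}\quad\Delta_m\le\theta_m^{-27}U_m\qquad\text{for all }m\ge m_0.\tag{18}$$

Assume (18), and let $n\in I_m$. By (8), $h^d(n)/h^d(i)\ge c$ for $n/2\le i\le n$. Hence, for both estimates,

$$EM_n\ge ct_m\ge c\theta_m^{-2}U_m.$$

As $\lambda$ is large, also $M_n\ge c\theta_m^{-2}U_m$, with a smaller $c$. On $I_m$, each of the sequences $L_n,M_n,EL_n,EM_n$ has modulus and variation at most $2\theta_m^3U_m$. For any two pairs $(L,M)$ and $(L',M')$ within these bounds,

$$\Big|\frac LM-\frac{L'}{M'}\Big|\le C\theta_m^7U_m^{-1}\big(|L-L'|+|M-M'|\big).$$

It follows that $\sup_{I_m}|e_n|\le C\theta_m^{-20}$ and $v_1(e|_{I_m})\le C\theta_m^{10}$. By Lemma 1(b) and (17),

$$e_n\to0,\qquad v_2^2\big((e_n)_{n\ge n_0}\big)\le C\sum_{m\ge m_0}\theta_m^{-10}\le C.\tag{19}$$

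*Conclusion.* Write

$$S_n=S_{\min(n,n_0)}+e_{\max(n,n_0)}+b_{\max(n,n_0)}-S_{n_0}.$$

By (14), (16), (19) and Lemma 1(a), $V_{2\varepsilon}(S)\le C\lambda^\kappa+C\lambda^2/\varepsilon$. Thus, with probability at least $1-C/\lambda$ with respect to $X$ and the sample,

$$N_{6\varepsilon}(S(X))\le C\lambda^\kappa(\varepsilon^{-1}+\varepsilon^{-2}).$$

The left side is an integer, and if it is not zero, then $\varepsilon\le C\lambda^\kappa$. In either case it is at most $C\lambda^{2\kappa}\varepsilon^{-2}$. This proves (3) with $\tau=1/(2\kappa)$ for large $t$. The remaining $t$ are covered by increasing $C$.

Since $\lambda$ is arbitrary, (19) shows that $e_n\to0$ almost surely for almost all $x$. For (1), $b_n\to R(x)$ almost everywhere by Corollary 1. For (2), the same follows by the Toeplitz lemma, because the total weight $h^{-d}(n)EM_n$ tends to infinity. ∎

All values of $\varepsilon$ can be treated at once.

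**Corollary 2.** (variation of the estimates). *Under the assumptions of Theorem 2, for every $s>2$ there is a constant $C_s$, independent of the distribution, such that*

$$P\{v_s(S(X))>t\,(E|Y|^q)^{1/q}\}\le C_st^{-\tau},\qquad t>0.$$

**Proof.** Let $E|Y|^q=1$, $t\ge1$ and $0<\delta<\min(1,s-2)$. By (3), outside an event of probability at most $C_st^{-\tau}$, we have $N_{2^{-j}}\le t2^{\delta|j|+2j}$ for all integers $j$. For $j<0$ this bound is at most $t2^j$, so $N_{2^{-j}}=0$ when $2^{-j}>t$. Grouping increments by their size gives $v_s^s\le\sum_j2^{(1-j)s}N_{2^{-j}}\le C_st^s$. Rescaling $t$ ends the proof. ∎

## 5. Lower bounds for the fluctuations of $\hat S_n(x)$ and $\tilde S_n(x)$

The order $\varepsilon^{-2}$ in (3) cannot be improved, even for a uniform design, a smooth regression and no noise.

**Theorem 3.** (exactness of the order). *Let $K$, $h(n)$ and $S_n$ be as in Theorem 2, and let $X$ be uniform on $[0,1]^d$. For every $0<\varepsilon\le1/3$ there is a trigonometric polynomial $R$ such that $Y=R(X)$ satisfies $EY^2\le1$ and*

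$$P\{N_\varepsilon(S(X))\ge1/(64\varepsilon^2)\}\ge1/3.$$

**Proof.** For a positive integer $\ell$ put $\varphi_\ell(x)=\cos(2\pi\ell x_1)$, where $x_1$ is the first coordinate of $x$. Let $Z_{n,\ell}=\sum_iW_{ni}\varphi_\ell(X_i)$, with the weights evaluated at $X$. By Theorem 2 and bounded convergence, $E|Z_{n,\ell}-\varphi_\ell(X)|\to0$ as $n\to\infty$. The same argument, with independent symmetric signs as responses, gives $E\sum_iW_{ni}^2\to0$. For fixed $n$, the mixed terms of $EZ_{n,\ell}^2$ tend to zero as $\ell\to\infty$, by the Riemann–Lebesgue lemma. Hence

$$\limsup_{\ell\to\infty}EZ_{n,\ell}^2\le E\sum_iW_{ni}^2.$$

Let $J=\lfloor1/(8\varepsilon^2)\rfloor$, so that $J\ge1/(16\varepsilon^2)$. By the above, we can choose successively $n_0,\ell_1,n_1,\ldots,\ell_J,n_J$, both sequences strictly increasing, such that

$$E\big|Z_{n_i,\ell_j}-1\{j\le i\}\varphi_{\ell_j}(X)\big|\le1/(48J)\qquad\text{for all }i,j.$$

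Take $R=4\varepsilon\sum_j\varphi_{\ell_j}$. Then $EY^2=8\varepsilon^2J\le1$, and for $1\le i\le J$,

$$E\big|S_{n_i}(X)-S_{n_{i-1}}(X)-4\varepsilon\varphi_{\ell_i}(X)\big|\le\varepsilon/6.$$

Since $|\varphi_{\ell_i}(X)|>1/2$ with probability $2/3$, each of these $J$ increments of $S(X)$ exceeds $\varepsilon$ in modulus with probability at least $1/2$. The number of increments which do so is at most $J$ and has mean at least $J/2$. It is therefore at least $J/4$ with probability at least $1/3$. ∎

Next we show that (8) cannot be replaced by the usual condition $nh^d(n)\to\infty$.

**Theorem 4.** (necessity of (8)). *Let (4), (5) and (7) hold, let $nh^d(n)$ be nondecreasing, and suppose that (8) holds for no $c_1,\gamma>0$. Then, for either estimate, there are $\varepsilon,c>0$ such that for every $t$ some distribution with $|Y|=1$ satisfies*

$$P\{N_\varepsilon(S(X))>t\}\ge c.$$

**Proof.** Constants in this proof depend only on $d$ and $K$. Put $z(n)=nh^d(n)$. If $z(Jm)\ge2z(m)$ held for some integer $J\ge2$ and all $m$, iteration would give (8). So for every $J\ge2$ there is $m$ with $z(Jm)<2z(m)$.

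Let $X$ be uniform on a cube of volume $4^dz(m)$, and let $Y$ be an independent symmetric sign. Fix $x$ in the concentric cube with half the side. This smaller cube has probability $2^{-d}$, and $B(x,h(m))$ lies in the larger one.

For $m<n\le Jm$, the event $H_n=\{\|X_n-x\|\le rh(n)\}$ has probability between $c/n$ and $C/n$. For both estimates,

$$E\sum_{i<n}k_i(n)\le Cz(n)/z(m)\le C_1.$$

So, with probability at least $1/2$ and independently of $H_n$, this sum is at most $2C_1$. When both events occur, $W_{nn}\ge c_0/(1+2C_1)$. Call this number $2\varepsilon$. Changing the sign of $Y_n$ then changes $S_n(x)$ by at least $4\varepsilon$, so $|S_n(x)-S_{n-1}(x)|>\varepsilon$ for at least one of the two signs.

Let $Z$ count those $n\in(m,Jm]$ for which $H_n$ occurs and the last inequality holds. Then $EZ\ge c\log J$, while $EZ^2\le E(\sum_n1_{H_n})^2\le C\log^2J$. The Paley–Zygmund inequality gives $P\{Z\ge EZ/2\}\ge c$. Since $N_\varepsilon(S(x))\ge Z$ and $J$ is arbitrary, the theorem follows. ∎

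**Remark.** The bounded support in (4) cannot simply be omitted. Take $K(u)=e^{-\|u\|^2}$, let $X$ be uniform on $[0,s]^d$, and let $Y$ be an independent symmetric sign. For fixed $m$ and $s\to\infty$, the vector $(\hat S_n(X))_{n\le m}$ converges in distribution to the corresponding vector of nearest neighbour estimates. That estimate changes sign at step $n\ge2$ with probability $1/(2n)$, independently for different $n$. Since $\sum1/n=\infty$, inequality (3) fails.
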